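\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{A Short Proof of Convergence for\\ Resilient Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhu, Lin, Velasquez, and Liu that their resilient subgradient algorithm drives all non-Byzantine agents to one optimal point, given enough redundancy in the graph and in the objectives. The proof rests on a single inequality for the largest value of a convex function over the agents' states. Applied to linear functions, the inequality gives consensus. Applied to a squared distance, it gives optimality. No stochastic matrices, ergodic theorems, or consensus rates are needed.
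\end{abstract}

\section{Introduction}

In distributed optimization, a network of agents minimizes a sum of private convex functions by alternating local averaging with subgradient steps \cite{nedic}. A Byzantine agent, which may tell each of its neighbors whatever it likes, can steer such a scheme anywhere. Exact recovery of an optimal point is possible only if the objectives are redundant \cite{gupta} and the communication graph is well connected.

Several exact algorithms are known. Su and Vaidya \cite{su} treat scalar objectives with a common minimizer over directed graphs. Gupta and Vaidya \cite{p2p} treat vector problems over complete graphs, and Zhai et al.\ \cite{zhai} allow incomplete graphs with large in-degrees when the problem is smooth and strongly convex. Our subject is the theorem of Zhu, Lin, Velasquez, and Liu \cite[Theorem 1]{zhu}, which covers nonsmooth vector problems over directed graphs. Their averaging step derives from \cite{wang}, and their notions of redundancy have since been applied to linear equations \cite{linear}.

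The proof in \cite{zhu}, like the scalar one in \cite{su}, goes through stochastic matrices. It represents the averaging step by a matrix with enough large entries, shows that products of these matrices converge exponentially, bounds from below some entries of their absolute probability sequence, and follows the resulting weighted average of the states. A further estimate shows that the deviations from this average, weighted by the stepsizes, are summable. To our knowledge, no simpler proof of the theorem has appeared.

We show that all of these steps can be dropped. For a convex function $\varphi$, consider its largest value over the states of the normal agents. Proposition~\ref{prop:key} says that within $n$ steps this maximum moves a fixed fraction of the way toward the value held by any member of a certain set of agents, which we call closed. Any two closed sets meet, and this gives consensus. Every closed set is large, and this gives optimality. Each objective is evaluated only where its owner evaluates it, so disagreement between agents never enters the descent inequality. The only outside result we need, beyond basic convexity, is Helly's theorem, which shows, as in \cite{zhu}, that the algorithm is well defined.

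The argument builds on two earlier ideas. The first comes from scalar resilient consensus, where Vaidya, Tseng, and Liang \cite{vaidya} and LeBlanc et al.\ \cite{leblanc} prove convergence by following sets of agents with high or low values. The nested level sets in Proposition~\ref{prop:key} are adapted from \cite{leblanc}. The second is to study the agents' distances to a common solution. These distances obey averaging inequalities in fixed-point algorithms \cite{rai}, and a coordinatewise largest distance serves as a Lyapunov function in \cite{p2p,zhai}. Our contribution is to state the level-set argument for an arbitrary convex function with an additive error, so that it yields the descent inequality as well as consensus.

\section{Problem Formulation}

The agents are the vertices $\scr V=\{1,\ldots,n\}$ of a directed graph $\G$ without self-loops. If $(j,i)$ is an edge, then $i$ hears from $j$, and $j$ is called a neighbor of $i$. The set of neighbors of $i$ is $\scr N_i$. Agent $i$ holds a convex function $f_i:\R^d\to\R$. The set $\scr X^*$ of minimizers of $f=\sum_{i\in\scr V}f_i$ is assumed nonempty. We write $\|\cdot\|$ for the Euclidean norm.

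An unknown set $\scr F$ of at most $\beta$ agents is Byzantine. Its members may send arbitrary vectors, and different ones to different agents. The remaining agents form the set $\scr H$ of normal agents, whose task is to converge to a common point of $\scr X^*$.

\subsection{Redundancy}

We recall the two notions of redundancy from \cite{zhu}, starting with the objectives. By an \emph{$m$-sum} we mean a function $\sum_{i\in\scr S}f_i$ with $\scr S\subset\scr V$ and $|\scr S|=m$.

\begin{definition}\label{def:obj}
For $1\le k\le n-1$, the network is $k$-redundant if all $(n-k)$-sums have the same nonempty set of minimizers.
\end{definition}

\begin{lemma}\label{le:obj}
In an $(n-m)$-redundant network, the set of minimizers of every $m$-sum is $\scr X^*$. If moreover $\scr X^*$ has an interior point, then every point of $\scr X^*$ minimizes every $f_i$.
\end{lemma}

{\bf Proof of Lemma \ref{le:obj}:}
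The $m$-sums add up to a positive multiple of $f$. Since they have the same nonempty set of minimizers, that set is $\scr X^*$. For $i\ne j$, adding the same $m-1\le n-2$ other objectives to $f_i$ and to $f_j$ shows that $f_i-f_j$ is a difference of two $m$-sums. Hence
\begin{equation}\label{eq:span}
nf_i=f+\sum_{j\in\scr V}(f_i-f_j)
\end{equation}
is a linear combination of $m$-sums, and so $f_i$ is constant on $\scr X^*$. An interior point of $\scr X^*$ is therefore a local minimizer of $f_i$, hence a global one. All other points of $\scr X^*$ give $f_i$ the same value.
\done

We turn to the graph. A \emph{root} of a directed graph is a vertex from which every vertex can be reached.

\begin{definition}\label{def:graph}
Let $r,s\ge0$ and $r+s\le n-1$. An $(r,s)$-reduced graph of $\G$ results from deleting $r$ vertices and then at most $s$ incoming edges at each remaining vertex. The graph $\G$ is $(r,s)$-resilient if every such graph has a root. In that case $\kappa_{r,s}(\G)$ is the least number of roots of such a graph.
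\end{definition}

Deleting edges never creates a root, so ``at most $s$'' gives the same notions as the ``$s$'' of \cite{zhu}. From now on $\G$ is $(\beta,d\beta)$-resilient and $\kappa=\kappa_{\beta,d\beta}(\G)$.

Call a nonempty set $\scr K\subset\scr H$ \emph{closed} if each of its members has at most $d\beta$ neighbors in $\scr H\setminus\scr K$. In the language of \cite{leblanc}, such a set is not $(d\beta+1)$-reachable in the subgraph of normal agents.

\begin{lemma}\label{le:closed}
If $|\scr F|=\beta$, then every closed set has at least $\kappa$ members, and any two closed sets intersect.
\end{lemma}

{\bf Proof of Lemma \ref{le:closed}:}
Let $\scr K$ be closed. Deleting $\scr F$ and all edges that enter $\scr K$ from outside leaves a $(\beta,d\beta)$-reduced graph whose roots all lie in $\scr K$. Thus $|\scr K|\ge\kappa$. For two disjoint closed sets, both deletions could be made at once, and a root would have to lie in both sets.
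\done

\section{Algorithm}

Let $\scr A_{i1},\ldots,\scr A_{ia_i}$ list the subsets of $\scr N_i$ of size $(d+1)\beta+1$. For $\scr P\subset\scr N_i$, let $\scr C_{i,\scr P}(t)$ be the convex hull of the vectors that $i$ receives from $\scr P$ at time $t$. A normal agent $k$ always sends its state $x_k(t)$.

{\bf Algorithm \cite{zhu}:} The initial states are arbitrary. At time $t=0,1,\ldots$, each normal agent $i$ chooses any points
\begin{equation}\label{eq:y}
y_{ij}(t)\in\bigcap_{\scr P\subset\scr A_{ij},\ |\scr P|=d\beta+1}\scr C_{i,\scr P}(t),\qquad j=1,\ldots,a_i,
\end{equation}
and computes
\begin{align}
v_i(t)&=\frac1{1+a_i}\Big(x_i(t)+\sum_{j=1}^{a_i}y_{ij}(t)\Big),\label{eq:v}\\
x_i(t+1)&=v_i(t)-\alpha(t)g_i(v_i(t)),\label{eq:x}
\end{align}
where $g_i(x)$ is a subgradient of $f_i$ at $x$. \hfill$\Box$

The assumptions and the theorem are those of \cite{zhu}.

\begin{assumption}\label{a:int}
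The interior of $\scr X^*$ is nonempty.
\end{assumption}

\begin{assumption}\label{a:grad}
There is a constant $D$ with $\|g_i(x)\|\le D$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}\label{a:step}
The stepsizes are positive and non-increasing, with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:int}--\ref{a:step} hold, let $\G$ be $(\beta,d\beta)$-resilient, and let the network be $(n-\kappa)$-redundant. Then there is a point $x^*\in\scr X^*$ such that $x_i(t)\to x^*$ for all $i\in\scr H$.
\end{theorem}

Our formulation spells out three conditions that \cite{zhu} uses in its proofs but omits from its statement. The examples below show that the statement is false without any one of them, so nothing has been given up. They play no part in the proof. In each example $d=1$, $\rho(x)=\frac14\operatorname{dist}(x,[-2,2])$, and $\scr X^*=[-2,2]$.

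\emph{The bound $|\scr F|\le\beta$.} The model in \cite{zhu} bounds the number of Byzantine neighbors of each agent, but the proof of Lemma 7 there invokes $|\scr F|\le\beta$. The neighborhood bound alone is not enough. Let $\beta=1$, let all $f_i=\rho$, and let normal agents $1,2,3,4$ form an undirected cycle in this order. Byzantine agents $5$ and $6$ hear from everyone. Agents $1,2$ also hear from $5$, and agents $3,4$ from $6$. Every agent then has one Byzantine neighbor. Start from $x_1=x_2=0$ and $x_3=x_4=1$, and let agent $5$ always send $0$ and agent $6$ always send $1$. Since \eqref{eq:y} selects the median of three values, no normal agent ever moves.

This graph is nevertheless $(1,1)$-resilient. A reduced graph without a root would have two disjoint nonempty vertex sets that no edge enters. Each such set has at least two vertices, and at least four if it contains $5$ or $6$. As only five vertices remain, the two sets split $\{1,2,3,4\}$ into pairs, and by symmetry we may take the deleted vertex to be $5$. But then agent $3$ keeps two neighbors, so its set is not a pair.

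\emph{The bound $k\ge1$ in Definition \ref{def:obj}.} This is a hypothesis of \cite[Corollary 3]{zhu}, on which the original proof depends. For $k=n-\kappa$ it is automatic when $\beta\ge1$. To see that it is needed when $\beta=0$, take the undirected path $1,2,3$, for which $\kappa=n$, with $f_1=f_3=x$ and $f_2=-2x+\rho$. Averaging preserves $2x_1+3x_2+2x_3$, and each subgradient step raises this quantity by at least $\alpha(t)$. The states diverge.

\emph{Nonemptiness in Definition \ref{def:obj}.} The proof of \cite[Lemma 1]{zhu} picks a point of the common set of minimizers. Take $\beta=1$ and the complete graph on four vertices, which is $(1,1)$-resilient, with $f_1=f_2=f_3=x$ and $f_4=-3x+\rho$. For $m\le3$, all $m$-sums have the same, empty, set of minimizers. If agent $4$ is Byzantine and the others start at $0$, their states tend to $-\infty$.

\section{Analysis}

We prove Theorem \ref{thm:main} in this section, and its hypotheses are in force throughout.

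It suffices to treat the case $|\scr F|=\beta$. Indeed, suppose $|\scr F|<\beta$. Then $n-\beta\ge d\beta+1\ge2$, so any two normal agents lie in a set $\scr H'\subset\scr H$ of size $n-\beta$. A Byzantine agent is free to follow the algorithm, so the same execution is one in which $\scr H'$ is the set of normal agents. The two agents therefore converge to the same point of $\scr X^*$. We assume $|\scr F|=\beta$ from here on.

\subsection{Algorithm Feasibility}

The following two facts are from \cite{zhu}; we prove them for completeness. We use Helly's theorem \cite{helly}: finitely many convex sets in $\R^d$ have a common point if every $d+1$ or fewer of them do.

\begin{lemma}\label{le:feas}
The intersection in \eqref{eq:y} is nonempty, and every set of $d\beta+1$ neighbors of $i$ is contained in some $\scr A_{ij}$.
\end{lemma}

{\bf Proof of Lemma \ref{le:feas}:}
Each $\scr P$ in \eqref{eq:y} omits $\beta$ of the $(d+1)\beta+1$ members of $\scr A_{ij}$. Any $d+1$ or fewer such sets thus share an agent, and Helly's theorem applies.

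The second claim is trivial for $\beta=0$. For $\beta\ge1$ it suffices to show that $|\scr N_i|>(d+1)\beta$. Otherwise, delete $\beta$ vertices other than $i$, as many as possible from $\scr N_i$. Then delete the at most $d\beta$ remaining edges into $i$ and all edges out of $i$. This isolates $i$ in a reduced graph with $n-\beta\ge2$ vertices, which consequently has no root.
\done

\subsection{Dynamics of Normal Agents}

Put $\eta=\min_i 1/(1+a_i)\in(0,1]$. For a convex function $\varphi:\R^d\to\R$, write
\[
M(t)=\max_{i\in\scr H}\varphi(x_i(t)).
\]

\begin{lemma}\label{le:step}
Let $i\in\scr H$, and let $\scr P$ be either $\{i\}$ or a set of $d\beta+1$ normal neighbors of $i$. Then
\[
\varphi(v_i(t))\le(1-\eta)M(t)+\eta\max_{k\in\scr P}\varphi(x_k(t))\le M(t).
\]
\end{lemma}

{\bf Proof of Lemma \ref{le:step}:}
Each $\scr A_{ij}$ contains $d\beta+1$ normal agents, so each $y_{ij}(t)$ is a convex combination of normal states. Hence $\varphi\le M(t)$ at all $1+a_i$ points averaged in \eqref{eq:v}. One of these points lies in the convex hull of the states of $\scr P$, namely $x_i(t)$ if $\scr P=\{i\}$, and otherwise $y_{ij}(t)$ for any $\scr A_{ij}\supset\scr P$. That point has weight at least $\eta$, and the claim follows by convexity.
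\done

The next inequality is the heart of the proof.

\begin{proposition}\label{prop:key}
Fix $t$ and $\varepsilon\ge0$, and suppose that $\varphi(x_i(s+1))\le\varphi(v_i(s))+\varepsilon$ for all $i\in\scr H$ and $s\ge t$. Then there is a closed set $\scr K$ such that
\begin{equation}\label{eq:key}
M(t+n)\le(1-\eta^n)M(t)+\eta^n\varphi(x_k(t))+n\varepsilon\qquad\text{for all }k\in\scr K.
\end{equation}
\end{proposition}

{\bf Proof of Proposition \ref{prop:key}:}
By Lemma \ref{le:step}, $M(t+m)\le M(t)+m\varepsilon$ for all $m\ge0$. For $m=0,\ldots,n$, set
\[
b_m=M(t)+m\varepsilon-\eta^mc,\qquad \scr L_m=\{i\in\scr H:\varphi(x_i(t+m))\ge b_m\},
\]
where $c$ is chosen so that $b_n=M(t+n)$. In particular, $\scr L_n$ is nonempty.

Let $m<n$. If $i$ and $\scr P$ are as in Lemma \ref{le:step} and $\scr P$ is disjoint from $\scr L_m$, then
\[
\varphi(x_i(t+m+1))<(1-\eta)\big(M(t)+m\varepsilon\big)+\eta b_m+\varepsilon=b_{m+1},
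\]
so $i\notin\scr L_{m+1}$. The choice $\scr P=\{i\}$ shows that $\scr L_{m+1}\subset\scr L_m$. The other choices show that each member of $\scr L_{m+1}$ has at most $d\beta$ neighbors in $\scr H\setminus\scr L_m$.

Now $\scr L_0\supset\cdots\supset\scr L_n$ are $n+1$ nonempty sets of at most $n$ agents, so $\scr L_m=\scr L_{m+1}$ for some $m$. This set is closed; call it $\scr K$. Each $k\in\scr K\subset\scr L_0$ satisfies $c\ge M(t)-\varphi(x_k(t))$. Substituting this into $M(t+n)=M(t)+n\varepsilon-\eta^nc$ gives \eqref{eq:key}.
\done

\subsection{Consensus}

\begin{lemma}\label{le:cons}
For all $i,j\in\scr H$, $x_i(t)-x_j(t)\to0$.
\end{lemma}

{\bf Proof of Lemma \ref{le:cons}:}
Fix a unit vector $e$ and let $\Delta(t)=\max_{i,j\in\scr H}e^\top(x_i(t)-x_j(t))$. Apply Proposition~\ref{prop:key} to $\varphi(x)=e^\top x$ and to $\varphi(x)=-e^\top x$, both with $\varepsilon=D\alpha(t)$. By Lemma \ref{le:closed}, the two closed sets share an agent $k$. Adding the two inequalities \eqref{eq:key} for this $k$ gives
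\[
\Delta(t+n)\le(1-\eta^n)\Delta(t)+2nD\alpha(t).
\]
Since $\alpha(t)\to0$, the sequence $\Delta(t)$ is bounded and $\limsup\Delta\le(1-\eta^n)\limsup\Delta$. Hence $\Delta(t)\to0$ for every $e$.
\done

\subsection{Convergence}

{\bf Proof of Theorem \ref{thm:main}:}
By Lemma \ref{le:obj}, after subtracting constants we may assume that every $f_i$ is nonnegative and vanishes on $\scr X^*$. Fix $z\in\scr X^*$, take $\varphi(x)=\|x-z\|^2$, and write $M_z(t)$ for the corresponding maximum. From \eqref{eq:x} and the subgradient inequality,
\begin{equation}\label{eq:sub}
\varphi(x_i(t+1))\le\varphi(v_i(t))-2\alpha(t)f_i(v_i(t))+D^2\alpha^2(t),\qquad i\in\scr H.
\end{equation}
As $\varphi(v_i(t))\le M_z(t)$, we have $M_z(t+1)\le M_z(t)+D^2\alpha^2(t)$, and so
\begin{equation}\label{eq:fejer}
\sup_{s\ge t}M_z(s)\le M_z(t)+D^2\sum_{s\ge t}\alpha^2(s).
\end{equation}
In particular, the normal states are bounded.

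By \eqref{eq:sub}, Proposition \ref{prop:key} applies at time $t+1$ with $\varepsilon=D^2\alpha^2(t)$. It gives a closed set $\scr K(t)$ such that, for all $k\in\scr K(t)$,
\begin{align*}
M_z(t+n+1)&\le(1-\eta^n)M_z(t+1)+\eta^n\varphi(x_k(t+1))+n\varepsilon\\
&\le M_z(t)-2\eta^n\alpha(t)f_k(v_k(t))+(n+1)D^2\alpha^2(t),
\end{align*}
where the second line uses $M_z(t+1)\le M_z(t)+\varepsilon$ and \eqref{eq:sub}. Put $\gamma(t)=\max_{k\in\scr K(t)}f_k(v_k(t))\ge0$. Summing over $t$ yields
\[
2\eta^n\sum_{t=0}^\infty\alpha(t)\gamma(t)\le\sum_{t=0}^nM_z(t)+(n+1)D^2\sum_{t=0}^\infty\alpha^2(t)<\infty .
\]
Since $\sum_t\alpha(t)=\infty$, it follows that $\liminf\gamma(t)=0$.

Choose a subsequence of times along which $\gamma(t)\to0$, the set $\scr K(t)$ is a fixed set $\scr K$, and one normal state converges, say to $x^*$. By Lemma \ref{le:cons}, all normal states converge to $x^*$ along this subsequence, and so do their convex combinations $v_k(t)$. By continuity, $f_k(x^*)=0$ for all $k\in\scr K$. Lemma \ref{le:closed} gives $|\scr K|\ge\kappa$, so $x^*$ minimizes a $\kappa$-sum. Thus $x^*\in\scr X^*$ by Lemma \ref{le:obj}.

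We finish with the usual quasi-Fej\'er step (see \cite{combettes}). Inequality \eqref{eq:fejer} holds for every point of $\scr X^*$, and for $z=x^*$ its right side tends to zero along the subsequence. Hence $M_{x^*}(t)\to0$, that is, $x_i(t)\to x^*$ for all $i\in\scr H$.
\done

\section{Concluding Remarks}

We have derived the convergence theorem of \cite{zhu} from one inequality, \eqref{eq:key}. The argument does not need the boundedness of $\scr X^*$ assumed there. It also uses Assumption \ref{a:int} only once, to show in Lemma \ref{le:obj} that the points of $\scr X^*$ minimize every $f_i$. If the $f_i$ are differentiable, this follows from \eqref{eq:span} without any interior point: every $m$-sum has zero gradient on $\scr X^*$, and hence so does $f_i$. Theorem \ref{thm:main} therefore remains true with differentiability in place of Assumption \ref{a:int}, a direction suggested at the end of \cite{zhu}.

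We have not treated the finite-horizon rate of \cite[Theorem 2]{zhu}. The algorithm is unchanged, and so is its need for more than $(d+1)\beta$ neighbors per agent. On the other hand, Proposition~\ref{prop:key} sees the averaging rule only through Lemma \ref{le:step}. Any cheaper rule that satisfies that lemma with some fixed $\eta\in(0,1]$ inherits the proof.

\end{document}
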